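\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{On bivariate Archimax copulas: A short proof of the regularity theorem
and an explicit Lebesgue decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A bivariate Archimax copula $C$ is built from a Williamson measure $\gamma$ and a Pickands dependence measure $\vartheta$. \citet{dietrich} proved that if these measures are both absolutely continuous, both discrete (with $\vartheta(\{0,1\})=0$), or both singular without atoms, then so are almost all conditional distributions of $C$. We give a short, self-contained proof that treats the three cases together. A sample point of $C$ is obtained by moving along a vertical line until one of two random curves is met, the first selected by $\gamma$ and the second by $\vartheta$. On each vertical line, the parameter of the curve that is met and the position of the point are related by a locally bi-Lipschitz map, and such maps preserve all three properties.

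The proof needs no condition on the mass of $\vartheta$ at $0$ and $1$. It also leads to explicit formulas for the absolutely continuous, discrete and singular components of every bivariate Archimax copula. Unless $C$ is the minimum copula, these formulas give the converse of the theorem, with $\vartheta$ restricted to $(0,1)$.
\end{abstract}

\noindent{\small\textit{Keywords}: Archimax copula, Markov kernel, Lebesgue decomposition, stochastic representation\\
\textit{2020 MSC}: 62H05, 60E05, 60A10}

\section{Introduction}\label{sec:intro}

Archimax copulas were introduced by \citet{cfg} as a common extension of Archimedean copulas and Extreme Value copulas (EVCs). Given a convex Archimedean generator $\psi$ with pseudo-inverse $\varphi$ and a Pickands dependence function $A$, they take the form
\begin{equation}\label{eq:archimax}
C(x,y)=\psi\left((\varphi(x)+\varphi(y))\,A\left(\frac{\varphi(x)}{\varphi(x)+\varphi(y)}\right)\right),\qquad x,y\in(0,1).
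\end{equation}
Both ingredients are encoded by univariate probability measures: $\psi$ by its Williamson measure $\gamma$ on $(0,\infty)$, and $A$ by its Pickands dependence measure $\vartheta$ on $[0,1]$.

The way in which such measures govern the mass of a copula was studied for EVCs in \citep{maischerer,tsf,dt2024} and for Archimedean copulas in \citep{mcneil,kdt}. The Archimax case is due to \citet{dietrich}, who describes level sets, supports and discrete components. The main theorem of that paper, its Theorem~6.7, is the following regularity theorem. If $\gamma$ and $\vartheta$ are both absolutely continuous, both discrete with $\vartheta(\{0,1\})=0$, or both singular, then $C$ is absolutely continuous, discrete or singular, respectively. Here singular measures have no atoms, and for copulas the three words refer to the conditional distributions (see Section~\ref{sec:general}).

The proof in \citep{dietrich} is the only one known to us. It first establishes an explicit Markov kernel, which is a product of two distribution functions (Theorem~4.1 there, resting on Lemmas~2.1, 7.1 and~7.4). It then examines each factor for each of the three properties (Lemmas~6.1 and~6.2), and finally reassembles the product once for each property (Lemmas~6.4--6.6).

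Our proof works with a sample point instead of its distribution function. In the coordinates $u=\varphi(x)$, $v=\varphi(y)$, we move upwards from a random point of the $u$-axis and stop at the first of two curves: a level curve whose parameter is drawn from $\gamma$, and a ray whose parameter is drawn from a reweighted $\vartheta$. One integration shows that the stopping point has the right law (Lemma~\ref{lem:rep}). Each conditional distribution is therefore a \emph{sum} of two measures, according to the curve that is met. Up to a locally bi-Lipschitz change of variable, one has a density with respect to $\gamma$ and the other with respect to $\vartheta$. This settles the three cases at once (Theorem~\ref{thm:main}). No kernel formula has to be verified, no singular function is differentiated, and strict and non-strict generators need not be distinguished.

Several ingredients have close predecessors. Representations by a radial variable are due to \citet{mcneil} for Archimedean copulas and to \citet{cfgn} for Archimax copulas. \citet{mai} simulates bivariate Archimax copulas exactly, using samples from the measure described by the derivative of $A$. Our construction has the same kind of input, and it can also be seen as the probabilistic form of the product kernel in \citep{dietrich}. We therefore do not claim Lemma~\ref{lem:rep} as new, although we prove it in full. The preservation of null sets by locally Lipschitz maps is also used in \citep{dietrich}, for the singular case. Our contribution is to obtain the Lebesgue decomposition by recording which curve is met.

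The same argument identifies the three components of an arbitrary bivariate Archimax copula (Theorem~\ref{thm:components}). This refines the mixture formula of \citet{cfg} for the joint law of $C(X,Y)$ and $\varphi(X)/(\varphi(X)+\varphi(Y))$, whose Extreme Value case is due to \citet{gkr}. For $C$ other than the minimum copula, it shows that $C$ has one of the three properties exactly when $\gamma$ and the restriction of $\vartheta$ to $(0,1)$ both have it. The theorems of \citet{dietrich} on supports, discrete components and level set masses follow as corollaries.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:rep} constructs the sample point, and Section~\ref{sec:main} completes the proof of the regularity theorem. Section~\ref{sec:components}, on which that proof does not depend, contains the formulas for the components and their consequences.

\section{Notation and preliminaries}\label{sec:notation}

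\subsection{General notation}\label{sec:general}

We write $\I=[0,1]$, $\lambda$ for Lebesgue measure, $\nu^h$ for the image of a measure $\nu$ under a map $h$, and $\Gamma(f)$ for the graph of $f$. All sets are Borel sets, and we put $1/0=\infty$ and $1/\infty=0$.

A finite measure on $\mathbb R$ is of \emph{type} $abs$ (absolutely continuous) if it vanishes on $\lambda$-null sets, of type $dis$ (discrete) if it is carried by a countable set, and of type $sing$ (singular) if it has no atoms and is carried by a $\lambda$-null set. The symbol $*$ stands for any one of these types. The zero measure is of every type, and a sum of two measures of type $*$ is of type $*$. Every finite measure $\nu$ has a unique Lebesgue decomposition $\nu=\nu^{abs}+\nu^{dis}+\nu^{sing}$, whose summands are the restrictions of $\nu$ to the three members of a Borel partition.

Let $C$ be a bivariate copula and $\mu_C$ its probability measure on $\I^2$. We write $(X,Y)\sim C$ if $(X,Y)$ has law $\mu_C$. The \emph{Markov kernel} $K_C(x,\cdot)$ is the conditional law of $Y$ given $X=x$; it is unique for $\lambda$-almost every $x$. Its Lebesgue components $K_C^*(x,\cdot)$ depend measurably on $x$ \citep{lange}. As in \citep{dietrich}, the \emph{components} of $C$ are the measures determined by
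\begin{equation}\label{eq:components}
\mu_C^*(F\times B)=\int_F K_C^*(x,B)\dd\lambda(x),
\end{equation}
and $C$ is of type $*$ if $\mu_C^*(\I^2)=1$. Equivalently, $K_C(x,\cdot)$ is of type $*$ for $\lambda$-almost every $x$. For example, the minimum copula $M(x,y)=\min\{x,y\}$ is discrete.

\subsection{Archimax copulas and their two measures}

A \emph{Williamson measure} is a probability measure $\gamma$ on $(0,\infty)$. Its generator is
\begin{equation}\label{eq:psi}
\psi(z)=\int(1-sz)_+\dd\gamma(s),\qquad z\ge0 .
\end{equation}
This function is continuous and convex, decreases from $1$ to $0$, and decreases strictly while it is positive. Its pseudo-inverse $\varphi(x)=\inf\{z\ge 0:\psi(z)\le x\}$ maps $(0,1]$ onto $[0,\varphi(0))$, where $\varphi(0)\le\infty$. On $(0,1]$ it is convex, strictly decreasing and inverse to $\psi$.

A \emph{Pickands dependence measure} is a probability measure $\vartheta$ on $\I$ with mean $\frac12$. Its Pickands dependence function is
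\begin{equation}\label{eq:A}
A(z)=1-z+2\int_0^z\vartheta([0,t])\dd\lambda(t)=1-z+2\int(z-t)_+\dd\vartheta(t),\qquad z\in\I .
\end{equation}
We write $\vartheta_0=\vartheta(\,\cdot\cap(0,1))$. Since the mean is $\frac12$, the homogeneous extension $\ell(u,v)=(u+v)A(u/(u+v))$ of $A$, with $\ell(0,0)=0$, satisfies
\begin{equation}\label{eq:ell}
\ell(u,v)=2\int\max\{(1-t)u,\,tv\}\dd\vartheta(t),\qquad u,v\ge0 .
\end{equation}
Thus $\ell$ is convex, Lipschitz and non-decreasing in each variable, with $\ell(u,0)=u$ and $\ell(u,v)\ge\max\{u,v\}$. By convexity, $\ell(u,\cdot)$ is strictly increasing on the open half-line where it exceeds $u$.

From now on $\gamma$ and $\vartheta$ are arbitrary but fixed, and $C$ is the corresponding Archimax copula~\eqref{eq:archimax}, so that
\[
C(x,y)=\psi\big(\ell(\varphi(x),\varphi(y))\big),\qquad x,y\in(0,1].
\]

\section{A stochastic representation and Markov kernels of Archimax copulas}\label{sec:rep}

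Let $U,S,T$ be the coordinates on $\Omega=\{(u,s,t):u,s>0,\ su<1,\ 0\le t<1\}$, and equip $\Omega$ with the measure
\begin{equation}\label{eq:P}
\mathrm d\PP=2s(1-t)\dd\lambda(u)\dd\gamma(s)\dd\vartheta(t).
\end{equation}
The substitution $w=su$ shows that $\PP$ is a probability measure under which $W=SU$, $S$ and $T$ are independent. Here $W$ is uniform on $(0,1)$, $S$ has law $\gamma$, and $T$ has law $2(1-t)\dd\vartheta(t)$.

Let $V$ be the smallest $v\ge0$ at which $S\ell(U,v)=1$ or $Tv=(1-T)U$. Both left-hand sides are continuous and non-decreasing in $v$ and start below the right-hand sides, and the first one is unbounded. Hence $0<V<\infty$, and for $v\ge0$
\begin{equation}\label{eq:V}
V>v\quad\Longleftrightarrow\quad S\ell(U,v)<1\ \text{ and }\ Tv<(1-T)U .
\end{equation}
Let $E=\{S\ell(U,V)=1\}$ be the event that we stop on the level curve. By construction,
\begin{equation}\label{eq:dichotomy}
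S=\frac1{\ell(U,V)}\ \text{ on }E,\qquad\qquad T=\frac{U}{U+V}\ \text{ on }E^c .
\end{equation}

\begin{Lemma}\label{lem:rep}
The random variables $X=\psi(U)$ and $Y=\psi(V)$ satisfy $(X,Y)\sim C$.
\end{Lemma}

\begin{proof}
By \eqref{eq:ell} and dominated convergence, the left derivative of $\ell(\cdot,v)$ at $u>0$ is
\[
\partial_u^-\ell(u,v)=\int 2(1-t)\,\one\{tv<(1-t)u\}\dd\vartheta(t).
\]
Let $a,v\ge0$. Since $s\ell(u,v)<1$ implies $su<1$, eqs.~\eqref{eq:P} and \eqref{eq:V} give
\begin{align*}
\PP(U>a,\,V>v)&=\int\!\!\int_a^\infty\one\{s\ell(u,v)<1\}\;s\,\partial_u^-\ell(u,v)\dd\lambda(u)\dd\gamma(s)\\
&=\int\big(1-s\ell(a,v)\big)_+\dd\gamma(s)=\psi(\ell(a,v)).
\end{align*}
Indeed, the inner integral vanishes if $s\ell(a,v)\ge1$. Otherwise it is the increment of the Lipschitz function $s\ell(\cdot,v)$ between $a$ and the point where this function reaches $1$.

For $x\in(0,1]$ we have $\psi(z)<x$ exactly when $z>\varphi(x)$. Taking $a=\varphi(x)$ and $v=\varphi(y)$ therefore gives $\PP(X<x,\,Y<y)=C(x,y)$ on $(0,1]^2$. As $C$ is continuous, the claim follows.
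\end{proof}

We now read \eqref{eq:dichotomy} on a vertical line. For $x\in(0,1)$ let $J_x$ be the open interval of all $y\in(0,1)$ with $\ell(\varphi(x),\varphi(y))>\varphi(x)$, and define $s_x\colon J_x\to(0,\infty)$ and $t_x\colon(0,1)\to(0,1)$ by
\[
s_x(y)=\frac1{\ell(\varphi(x),\varphi(y))},\qquad\qquad t_x(y)=\frac{\varphi(x)}{\varphi(x)+\varphi(y)} .
\]
Let $\PP_x$ be the regular conditional probability on $\Omega$ given $X=x$. By Lemma~\ref{lem:rep} we may take $K_C(x,\cdot)=\PP_x(Y\in\cdot\,)$.

\begin{Lemma}\label{lem:cond}
For $\lambda$-almost every $x\in(0,1)$, the following statements hold under $\PP_x$.
\begin{itemize}
\item[$(i)$] The laws of $S$ and $T$ are absolutely continuous with respect to $\gamma$ and $\vartheta$, respectively.
\item[$(ii)$] Almost surely, $Y\in J_x$ and $S=s_x(Y)$ on $E$, while $Y\in(0,1)$ and $T=t_x(Y)$ on $E^c$.
\end{itemize}
\end{Lemma}

\begin{proof}
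Being uniform, $X$ and $Y$ lie in $(0,1)$ almost surely, and then $U=\varphi(X)$ and $V=\varphi(Y)$. In particular, conditioning on $X$ is the same as conditioning on $U$. By \eqref{eq:P}, the triple $(U,S,T)$ has a density with respect to $\lambda\otimes\gamma\otimes\vartheta$. So the conditional law of $(S,T)$ given $U$ has a density with respect to $\gamma\otimes\vartheta$, which proves~$(i)$. Statement~$(ii)$ is \eqref{eq:dichotomy}, together with the fact that $\ell(U,V)=1/S>U$ on~$E$.
\end{proof}

\section{Absolute continuity, discreteness and singularity}\label{sec:main}

It remains to observe that the changes of variable $s_x$ and $t_x$ preserve types.

\begin{Lemma}\label{lem:type}
Let $x\in(0,1)$, and let $h\colon J\to\mathbb R$ be one of the maps $s_x$ and $t_x$. Let $\nu$ be a finite measure of type $*$, and let $m$ be a finite measure on $J$ such that $m(B)=0$ whenever $\nu(h(B))=0$. Then $m$ is of type $*$.
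\end{Lemma}

\begin{proof}
A strictly monotone convex function on an open interval is locally bi-Lipschitz. Indeed, for $a'<a<b<b'$ its difference quotients within $[a,b]$ lie between those over $[a',a]$ and $[b,b']$, which are non-zero and of equal sign. With $u=\varphi(x)$, the map $h$ is a composition of functions of this kind, taken from the list
\[
\varphi\ \text{ on }(0,1),\qquad \ell(u,\cdot)\ \text{ where it exceeds }u,\qquad z\mapsto\frac1z,\qquad v\mapsto\frac u{u+v}.
\]
Hence $h$ is a homeomorphism onto an open interval, and both $h$ and $h^{-1}$ preserve $\lambda$-null sets.

It follows that if $\nu$ vanishes on all $\lambda$-null sets, or on all singletons, then so does $m$. Moreover, if $\nu$ is carried by $N$, then $m$ is carried by $h^{-1}(N)$, which is countable if $N$ is countable and $\lambda$-null if $N$ is $\lambda$-null. This covers the three types.
\end{proof}

\begin{theorem}\label{thm:main}
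Let $\gamma$ be a Williamson measure, $\vartheta$ a Pickands dependence measure with restriction $\vartheta_0$ to $(0,1)$, and $C$ the corresponding Archimax copula.
\begin{itemize}
\item[$(i)$] If $\gamma$ and $\vartheta_0$ are absolutely continuous, then $C$ is absolutely continuous.
\item[$(ii)$] If $\gamma$ and $\vartheta_0$ are discrete, then $C$ is discrete.
\item[$(iii)$] If $\gamma$ and $\vartheta_0$ are singular, then $C$ is singular.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma$ and $\vartheta_0$ be of type $*$, and let $x$ be as in Lemma~\ref{lem:cond}. Write $K_C(x,\cdot)=m_1+m_2$, where
\[
m_1(B)=\PP_x(E,\,Y\in B),\qquad m_2(B)=\PP_x(E^c,\,Y\in B).
\]
By Lemma~\ref{lem:cond}$(ii)$, $m_1$ is carried by $J_x$ and $m_2$ by $(0,1)$. For subsets $B$ of these intervals, respectively,
\begin{equation}\label{eq:bounds}
m_1(B)\le\PP_x\big(S\in s_x(B)\big),\qquad m_2(B)\le\PP_x\big(T\in t_x(B)\big).
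\end{equation}
By Lemma~\ref{lem:cond}$(i)$, the first bound vanishes if $\gamma(s_x(B))=0$, and the second vanishes if $\vartheta_0(t_x(B))=0$. Lemma~\ref{lem:type} shows that $m_1$ and $m_2$ are of type $*$. Hence so is $K_C(x,\cdot)$.
\end{proof}

\begin{Rem}
If $\vartheta$ is of type $*$, then so is $\vartheta_0$. Thus Theorem~\ref{thm:main} contains \citep[Theorem~6.7]{dietrich}, and the assumption $\vartheta(\{0,1\})=0$ made there in the discrete case can be dropped. The choice $\vartheta=\frac12(\delta_0+\delta_1)$, for which $A=1$ and $\vartheta_0=0$, gives the bivariate case of the theorem of \citet{kdt} on Archimedean copulas.
\end{Rem}

\section{Mass distributions and supports of the components}\label{sec:components}

\subsection{An explicit Lebesgue decomposition}

We now make no assumption on the types of $\gamma$ and $\vartheta$. Eq.~\eqref{eq:dichotomy} suggests the coordinates
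\[
\hat S=\frac1{\ell(U,V)},\qquad \hat T=\frac U{U+V}.
\]
We have $(X,Y)=\Phi(\hat S,\hat T)$ for the continuous map
\[
\Phi\colon(0,\infty)\times\I\to\I^2,\qquad \Phi(s,t)=\left(\psi\Big(\frac{t}{sA(t)}\Big),\ \psi\Big(\frac{1-t}{sA(t)}\Big)\right).
\]

Put $L=\min\supp\vartheta$ and $R=\max\supp\vartheta$. By \eqref{eq:A}, $A(z)-z=2\int(t-z)_+\dd\vartheta(t)$, so $A(z)=z$ exactly when $z\ge R$. In particular, the conditions $L=R$, $\vartheta=\delta_{1/2}$, $A(\frac12)=\frac12$ and $C=M$ are equivalent. Let $k(z)=z/A(z)$. Since $1/k(z)=\ell(1,(1-z)/z)$ for $z>0$, the continuous function $k$ increases strictly from $0$ to $1$ on $[0,R]$ and equals $1$ on $[R,1]$.

Let $\eta$ be the law of $1/U$, that is, the image of the uniform distribution on $(0,1)$ under $1/\varphi$. Define two measures on $\I$ and a constant by
\[
\mathrm d\kappa(z)=\PP(T\le z)\dd k(z),\qquad \mathrm d\sigma(t)=\frac{2t(1-t)}{A(t)}\dd\vartheta(t),\qquad \tau_A=\sigma(\I).
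\]
The number $\tau_A$ is Kendall's tau of the EVC associated with $A$ \citep{gkr}, although we do not use this. The measures $\sigma$ and $\vartheta_0$ have the same null sets, and $\kappa$ has no atoms. Since $\PP(T\le z)$ is zero for $z<L$ and positive for $z>L$,
\begin{equation}\label{eq:suppkappa}
\supp\kappa=[L,R]\qquad\text{if }C\ne M .
\end{equation}
The next lemma is a version of the mixture formula of \citet{cfg} that keeps track of $E$.

\begin{Lemma}\label{lem:product}
We have $\PP\big(E,\,(\hat S,\hat T)\in\cdot\,\big)=\gamma\otimes\kappa$ and $\PP\big(E^c,\,(\hat S,\hat T)\in\cdot\,\big)=\eta\otimes\sigma$. In particular, $\kappa(\I)=1-\tau_A$.
\end{Lemma}

\begin{proof}
The event $E^c$ occurs exactly when $T>0$ and $S\ell(U,v)<1$ at $v=(1-T)U/T$. At that point $S\ell(U,v)=W/k(T)$. Hence $E^c=\{W<k(T)\}$. Note also that $U\hat S=k(\hat T)$.

On $E^c$ we have $\hat T=T$ and thus $\hat S=Sk(T)/W$. Given $T=t>0$, the event $E^c$ has probability $k(t)$. Conditionally on it, $W/k(t)$ is uniform and independent of $S$, which still has law $\gamma$. So $\hat S$ then has the law $\eta$ of $S/W$, which gives the second formula.

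Let $Z\in(0,R)$ be the solution of $k(Z)=W$. Then $Z$ has distribution function $k$, the variables $Z,S,T$ are independent, and $E=\{T\le Z\}$. On $E$ we have $\hat S=S$, hence $k(\hat T)=W$ and $\hat T=Z$. This gives the first formula.
\end{proof}

\begin{theorem}\label{thm:components}
For every Williamson measure $\gamma$, every Pickands dependence measure $\vartheta$ and each $*\in\{abs,dis,sing\}$, the corresponding Archimax copula satisfies
\[
\mu_C^*=\big(\gamma^*\otimes\kappa+\eta\otimes\sigma^*\big)^\Phi .
\]
\end{theorem}

\begin{proof}
Choose partitions $(D_1^*)$ of $(0,\infty)$ and $(D_2^*)$ of $(0,1)$ such that $\gamma^*$ and $\vartheta_0^*$ are the restrictions of $\gamma$ to $D_1^*$ and of $\vartheta$ to $D_2^*$. Then $\sigma^*$ is the restriction of $\sigma$ to $D_2^*$. Since $T\in(0,1)$ on $E^c$, the three events
\[
\Omega^*=\big(E\cap\{S\in D_1^*\}\big)\cup\big(E^c\cap\{T\in D_2^*\}\big)
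\]
partition $\Omega$. Replace $E$ and $E^c$ in the proof of Theorem~\ref{thm:main} by their intersections with $\Omega^*$. The bounds in \eqref{eq:bounds} become $\PP_x(S\in s_x(B)\cap D_1^*)$ and $\PP_x(T\in t_x(B)\cap D_2^*)$. They vanish if $\gamma^*(s_x(B))=0$ and if $\vartheta_0^*(t_x(B))=0$, respectively. By Lemma~\ref{lem:type}, the measure $\PP_x(\Omega^*,\,Y\in\cdot\,)$ is therefore of type $*$ for almost every $x$.

These three measures add up to $K_C(x,\cdot)$, so by uniqueness they are its Lebesgue components. Integrating over $x$ as in \eqref{eq:components} yields
\begin{equation}\label{eq:event}
\mu_C^*=\PP\big(\Omega^*,\,(X,Y)\in\cdot\,\big).
\end{equation}
Since $S=\hat S$ on $E$ and $T=\hat T$ on $E^c$, Lemma~\ref{lem:product} completes the proof.
\end{proof}

\subsection{Masses of the components and of level sets}

We use the two families of curves from \citep{dietrich}. For $t\in(0,1)$ let $g^t(x)=\psi((1/t-1)\varphi(x))$, where $\psi(\infty)=0$, and put $g^0=0$ and $g^1=1$. For $r\in[0,1)$ with $\varphi(r)<\infty$ and $x\in(r,1)$, let $f^r(x)=\psi(v)$, where $v$ is the unique solution of $\ell(\varphi(x),v)=\varphi(r)$. The function $f^r$ is convex, because $y\ge f^r(x)$ is equivalent to the convex condition $\ell(\varphi(x),\varphi(y))\le\varphi(r)$. If $\varphi(0)=\infty$, put $f^0=0$.

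Part $(iii)$ of the next corollary is \citep[Theorem~4.10]{dietrich}.

\begin{Cor}\label{cor:mass}
\leavevmode
\begin{itemize}
\item[$(i)$] The total masses of the components are
\[
\mu_C^*(\I^2)=(1-\tau_A)\,\gamma^*((0,\infty))+\int\frac{2t(1-t)}{A(t)}\dd\vartheta_0^*(t).
\]
\item[$(ii)$] If $C\ne M$, then $C$ is of type $*$ if and only if both $\gamma$ and $\vartheta_0$ are of type $*$.
\item[$(iii)$] The component $\mu_C^{dis}$ is non-zero if and only if $\gamma$ or $\vartheta_0$ has an atom. It is carried by the graphs of $f^{\psi(1/s)}$ and $g^t$, where $s$ runs over the atoms of $\gamma$ and $t$ over those of $\vartheta_0$.
\end{itemize}
\end{Cor}

\begin{proof}
Taking total masses in Theorem~\ref{thm:components} gives $(i)$. If $C\neq M$, then $1-\tau_A=\kappa(\I)>0$ by \eqref{eq:suppkappa}. So a component of $C$ vanishes exactly when the corresponding components of $\gamma$ and $\vartheta_0$ both vanish. This proves $(ii)$, and it proves the equivalence in $(iii)$ for $C\ne M$. For $C=M$ both sides of that equivalence hold.

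Finally, $1/S\le\varphi(0)$ almost surely by \eqref{eq:psi}. So \eqref{eq:dichotomy} says that, almost surely, $Y=f^{\psi(1/S)}(X)$ on $E$ and $Y=g^T(X)$ on $E^c$. The last claim now follows from \eqref{eq:event}.
\end{proof}

\begin{Ex}
Let $\gamma=\delta_1$ and let $\vartheta$ be uniform on $\I$, so that $\psi(z)=(1-z)_+$ and $A(t)=1-t+t^2$. The absolutely continuous component of $C$ has mass $\tau_A=\frac{4\pi}{3\sqrt3}-2\approx0.418$. All remaining mass is discrete and lies on $\Gamma(f^0)$.
\end{Ex}

We also recover the Kendall distribution function \citep{cfg} and the masses computed in \citep[Corollary~5.2 and Theorem~5.3]{dietrich}.

\begin{Cor}
For $r\in\I$ and $t\in(0,1)$,
\begin{align*}
\mu_C(\{C\le r\})&=(1-\tau_A)\,\gamma(\{s:s\le1/\varphi(r)\})+\tau_A\,r,\\
\mu_C(\{C=r\})&=(1-\tau_A)\,\gamma(\{s:s=1/\varphi(r)\}),\\
\mu_C(\Gamma(g^t))&=\frac{2t(1-t)}{A(t)}\,\vartheta(\{t\}).
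\end{align*}
\end{Cor}

\begin{proof}
By Lemma~\ref{lem:product}, $\hat S$ has law $(1-\tau_A)\gamma+\tau_A\eta$ and $\hat T$ has law $\kappa+\sigma$. Almost surely $C(X,Y)=\psi(1/\hat S)$ and $1/\hat S\le\varphi(0)$. Since $\psi(1/s)$ is uniform under $\eta$, the first two formulas follow. The third holds because the events $\{Y=g^t(X)\}$ and $\{\hat T=t\}$ agree almost surely and $\kappa$ has no atoms.
\end{proof}

\subsection{Supports of the components}

Supports of $\gamma$, $\gamma^*$ and $\eta$ are taken in $(0,\infty)$, and those of $\vartheta_0$ and $\vartheta_0^*$ in $\I$. Put $\Lambda=\{s>0:s\ge1/\varphi(0)\}$, so that $\supp\gamma\subseteq\Lambda=\supp\eta$. For $C\ne M$, let $\mathcal S_{L,R}$ be the closure of the region
\[
O=\big\{(x,y)\in(0,1)^2:\ \max\{f^0(x),g^L(x)\}<y<g^R(x)\big\}.
\]
The last corollary covers \citep[Theorems~4.4, 4.5 and~6.12]{dietrich}, apart from the case $C=M$, where the support is the diagonal.

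\begin{Cor}
Let $C\ne M$. For each type $*$,
\[
\supp\mu_C^*=\overline{\Phi\Big(\big(\supp\gamma^*\times[L,R]\big)\cup\big(\Lambda\times\supp\vartheta_0^*\big)\Big)}\subseteq\mathcal S_{L,R},
\]
and the same holds with all stars omitted. In particular:
\begin{itemize}
\item[$(i)$] If $\supp\gamma=\Lambda$ or $\supp\vartheta=[L,R]$, then $\supp\mu_C=\mathcal S_{L,R}$.
\item[$(ii)$] If $\supp\gamma^*=\Lambda$ or $\supp\vartheta_0^*=[L,R]$, then $\supp\mu_C^*=\supp\mu_C=\mathcal S_{L,R}$.
\end{itemize}
\end{Cor}

\begin{proof}
The support of a product measure is the product of the supports, and $\supp\nu^\Phi=\overline{\Phi(\supp\nu)}$ because $\Phi$ is continuous. The displayed equality thus follows from Theorem~\ref{thm:components} and \eqref{eq:suppkappa}. Taking the union over the three types gives the version without stars.

Next, $\Phi$ maps $(1/\varphi(0),\infty)\times(L,R)$ onto the set of $(x,y)\in(0,1)^2$ with $\ell(\varphi(x),\varphi(y))<\varphi(0)$ and $L<t_x(y)<R$. These conditions mean $y>f^0(x)$ and $g^L(x)<y<g^R(x)$, so this set is $O$. By continuity, $\overline{\Phi(\Lambda\times[L,R])}=\mathcal S_{L,R}$. This gives the inclusion and both special cases. For $(i)$, note that $\supp\vartheta=[L,R]$ implies $\supp\vartheta_0=[L,R]$, since $L<R$.
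\end{proof}

\end{document}
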